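\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{tm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{df}{Definition}

\begin{document}

\title{Priors under which Efficient Bargaining Ignores Private Disagreement Payoffs, Whatever the Pareto Frontier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two players bargain, each privately knows her disagreement payoff, and disagreement is known to be inefficient. Call a full-support prior \emph{rigid} if, for every Pareto frontier, all \emph{ex-post} efficient and incentive compatible mechanisms yield constant payoffs. Earlier impossibility results for this model require a linear frontier, independent types, or a player with at most two types. For all finite type sets with at least three types per player, we construct a non-empty open set of rigid priors. We also show that truth-or-noise priors are rigid and that, when both type sets are countably infinite, rigidity is generic in the sense of Baire. In the finite case, `open' cannot be improved to `generic': the share of rigid priors is less than one, and it vanishes exponentially as both type sets grow.
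\end{abstract}

\section{Introduction}

This paper asks when privately known outside options can affect an efficient agreement between two people. We use the model of \citet{DL24}, in which the utilities of all agreements are common knowledge, disagreement is known to be inefficient, and the disagreement payoffs are drawn from a possibly correlated prior with full support. Van Damme and Lang prove that, in any \emph{ex-post} efficient and incentive compatible mechanism, all types of a player have the same interim utility if the Pareto frontier is linear, if the types are independent, or if some player has at most two types. We investigate how much of this impossibility survives when all three assumptions fail.

An example of theirs suggests that little does. There are three agreements, with utilities $(1,0)$, $(0.7,0.7)$ and $(0,1)$, and each player has three types. When both players claim to be strong, they play matching pennies for the two extreme agreements. Each outcome of that game is efficient, but its expected payoff is only $(0.5,0.5)$, and the loss deters weak types from bluffing. As a result, interim utilities vary with types. In view of \citet{CM88}, one might expect that, with enough types and a suitable frontier, such a scheme can be found for almost every prior.

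This is not so. Call a prior \emph{rigid} if it admits only constant efficient mechanisms, whatever the frontier. Our main result, Theorem 1, constructs a non-empty \emph{open} set of rigid priors for all finite type sets with at least three types per player. Such sets exist arbitrarily close to every independent prior. Hence, no number of types makes type-dependence generically possible, even if the frontier can be chosen after the prior is known. The hard case is a frontier that is almost a right angle, because then either player can be penalized at almost no benefit to the other. Efficiency still forbids penalizing both players at the same pair of reports. Our priors force each player's penalties to follow a monotone path through the table of reports, and the two paths have to meet.

Rigidity also arises in two simpler ways. First, it holds in the truth-or-noise model, in which types are perfectly matched with some probability and independent otherwise (Theorem 2). Second, it can be produced by rare types. If there is a pair of types who are almost sure of each other, then every other type can imitate one of them, and this leaves almost no room for the losses on which the example relies. It follows that, with countably infinite type sets, a Baire-generic prior is rigid (Theorem 3). With finite type sets and a given piece-wise linear frontier, an arbitrarily small change of the prior, involving one new type for each player, makes all efficient mechanisms exactly constant (Theorem 4).

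Theorem 5 shows that the finite result cannot be made generic. If both players have at least three types, each kinked frontier admits type-dependence on an open set of priors. If both have at least four, every correlated normal prior on a grid admits type-dependence for some frontier. The share of rigid priors is thus positive but less than one, and we show that it falls exponentially as the type sets grow.

The closest work, apart from \citet{DL24}, is by \citet{KNPW26} and \citet{KST26}. These papers study two-player constant-sum environments, which correspond to a linear frontier. They establish type-independence on general type spaces and show that, under a full rank or completeness condition, payoffs are constant \emph{ex-post} as well. Like the first theorem of Van Damme and Lang, their results are tied to the properties of correlated equilibria of zero-sum games \citep{FO90}. With a non-linear frontier the reporting game is not zero-sum and, as Theorem 5 shows, full rank is not sufficient. The only earlier result of this kind that we know of for correlated full-support priors and non-linear frontiers is the two-type theorem of Van Damme and Lang. The saddle-point reasoning that we apply to rare types is familiar from two-person implementation with complete information and renegotiation \citep{MM99}. Whether a conclusion in mechanism design is generic when the number of types is not fixed has been studied, for surplus extraction, by \citet{HN06}.

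Section 2 sets up the model. Section 3 treats fixed finite type sets and Section 4 treats rare types. Section 5 describes the limits of the impossibility, Section 6 gives applications and Section 7 concludes. Three computations are left to the Appendix.

\section{The model}

Two players choose a lottery over a set of agreements and a disagreement outcome. Their utilities from agreements are common knowledge. After normalization, the Pareto frontier is the graph of a continuous, concave and strictly decreasing function $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=1$ and $\varphi(1)=0$. We call any such graph a \emph{frontier}. In \citet{DL24} there are finitely many agreements, so that $\varphi$ is piece-wise linear.

Player 1 has types $i,k\in T_1$ and player 2 has types $j,l\in T_2$. Unless stated otherwise, $T_1=\{1,\dots,m\}$ and $T_2=\{1,\dots,n\}$. We refer to a pair $(i,j)$ as a \emph{cell}. Different types of a player have different disagreement payoffs $d_1(i),d_2(j)\in(0,1)$, which need not be ordered as the labels are. Each pair $(d_1(i),d_2(j))$ lies strictly below the frontier. The common prior is $f=(f_{ij})$, with marginals $f_1$ and $f_2$. It has \emph{full support} if all $f_{ij}>0$.

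\subsection{Efficient mechanisms and rigid priors}

By the revelation principle, it suffices to consider direct mechanisms in which truthtelling is a Bayesian equilibrium. Under full support, an \emph{ex-post} efficient mechanism never selects disagreement. We can therefore identify an \emph{efficient mechanism} with two arrays of utilities, $a_{ij}\in[0,1]$ and $b_{ij}=\varphi(a_{ij})$, such that
\begin{equation}\label{IC}
\sum_j f_{ij}(a_{ij}-a_{kj})\ge 0\ \text{ for all } i,k,
\qquad
\sum_i f_{ij}(b_{ij}-b_{il})\ge 0\ \text{ for all } j,l.
\end{equation}
The interim utilities are $U_1(i)=\sum_j f_{ij}a_{ij}/f_1(i)$ and $U_2(j)=\sum_i f_{ij}b_{ij}/f_2(j)$. The mechanism is \emph{type-independent} if $U_1$ and $U_2$ are constant functions, and \emph{type-dependent} otherwise. It is \emph{constant} if $(a_{ij},b_{ij})$ is the same in all cells. It is \emph{individually rational} if $U_1\ge d_1$ and $U_2\ge d_2$; none of our impossibility results uses this property.

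\begin{df}
A prior is rigid if it has full support and, for every frontier, every efficient mechanism is constant.
\end{df}

Rigidity asks for more than type-independence. For instance, the uniform prior with $m=n=2$ is not rigid, since matching pennies satisfies \eqref{IC}.

\subsection{Limits of mechanisms}

Two of our proofs take limits of mechanisms. To prevent the variation in payoffs from disappearing in the limit, we describe a non-constant efficient mechanism by its \emph{losses}
\[
x_{ij}=\frac{\max a-a_{ij}}{\max a-\min a},\qquad
y_{ij}=\frac{\max b-b_{ij}}{\max b-\min b}.
\]
Since $\varphi$ is strictly decreasing, both denominators are positive and, for any cells $c$ and $e$,
\begin{equation}\label{opp}
x_c>x_e\iff y_c<y_e .
\end{equation}

\begin{lem}
Let $f^\nu\to g$, where each $f^\nu$ has full support and admits a non-constant efficient mechanism for some frontier. Along a subsequence, the losses $(x^\nu,y^\nu)$ converge to a pair $(x,y)$ with the following properties.

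(L1) Both $x$ and $y$ have minimum $0$ and maximum $1$.

(L2) $\sum_j g_{ij}x_{ij}\le\sum_j g_{ij}x_{kj}$ for all $i,k$, and $\sum_i g_{ij}y_{ij}\le\sum_i g_{ij}y_{il}$ for all $j,l$.

(L3) For each cell $e$ there are weights $\lambda_1,\lambda_2\ge0$, summing to $1$, such that $\lambda_1(x_c-x_e)+\lambda_2(y_c-y_e)\ge0$ for all cells $c$.
\end{lem}

\begin{proof}[Proof of Lemma 1]
Each $(x^\nu,y^\nu)$ has these properties, with $f^\nu$ in place of $g$. The weights come from a line that supports the frontier. Losses and weights range over compact sets, and the properties are preserved in the limit.
\end{proof}

Note that \eqref{opp} can fail in the limit, as the rescaled frontiers may develop horizontal or vertical pieces. The next lemma records the consequences of a saddle point.

\begin{lem}
Let $(x,y)$ be as in Lemma 1 and let $g$ have positive marginals. Suppose that a cell $(s,t)$, with losses $(x^*,y^*)$, satisfies $x_{sj}\le x^*$ for all $j$ and $y_{it}\le y^*$ for all $i$, and that (L3) holds at $(s,t)$ with $\lambda_1,\lambda_2>0$. Then:

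(1) under $g$, each type of player 1 has expected loss $x^*$ and each type of player 2 has expected loss $y^*$;

(2) $x_{sj}=x^*$ for all $j$, and $y_{it}=y^*$ for all $i$;

(3) $\lambda_1(x_{ij}-x^*)+\lambda_2(y_{ij}-y^*)=0$ whenever $g_{ij}>0$.
\end{lem}

\begin{proof}[Proof of Lemma 2]
By (L2), the expected loss of a type of player 1 is at most her expected loss from reporting $s$, which is at most $x^*$. The same applies to player 2, with $t$ and $y^*$. Hence the expression in (3) has a non-positive expectation under $g$. By (L3) it is non-negative in each cell. As both weights are positive, all the inequalities just used are equalities. This gives (1) and (3). It also gives (2), since each row and each column contains a cell of positive probability.
\end{proof}

\section{The finite case}

In this Section, the type sets are fixed. We first show that, however large they are, there are priors that are rigid and remain so under all small perturbations.

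\begin{tm}
Let $m,n\ge3$. Every neighborhood of an independent prior with full support contains a non-empty open set of rigid priors.
\end{tm}

The priors are constructed as follows. By symmetry, assume $m\ge n$. Let the independent prior be $(p_iq_j)$, let $\gamma$ be the smallest of the numbers $p_i$ and $q_j$, fix $\theta>0$, and put $C=1+(1+\theta)/\gamma$. Choose an $m\times n$ matrix $W$ such that, with the convention $W_{0j}=W_{i0}=1$,
\begin{equation}\label{W1}
W_{ij}>C\,W_{i-1,j}\,W_{i,j-1}\quad\text{for all } i,j\ge1,
\end{equation}
and such that $v=0$ is the only solution in $\mathbb R^{n-1}$ of
\begin{equation}\label{W2}
\sum_{j<n}v_j=0,\qquad \sum_{j<n}(W_{ij}-W_{1j})v_j=0\quad(i=2,\dots,n-1).
\end{equation}
Such a matrix exists. By Pascal's rule, $W_{ij}=(2C)^{\binom{i+j}{i}-1}$ satisfies \eqref{W1}. The determinant of \eqref{W2} is a non-zero polynomial in $W$, so a small perturbation satisfies both requirements. Note that $W_{ij}>C$ for $i,j\ge1$, and that $W$ is strictly increasing in both indices.

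Let $E_{mn}=1$ and $E_{ij}=0$ in all other cells. For a matrix $V$ and a small $\varepsilon>0$, let $f(\varepsilon,V)$ be the prior proportional to
\[
p_iq_j\,(1+\theta E_{ij}-\varepsilon V_{ij}).
\]
We will show that, for some $r>0$, this prior is rigid whenever $0<\varepsilon<r$ and $\|V-W\|<r$. These priors form an open set. Since $\theta$ and $r$ can be taken as small as we like, the theorem follows.

The term $\theta E$ rules out all mechanisms except those for which the rescaled frontier is almost a straight line or almost a right angle. Condition \eqref{W2} deals with the first possibility and \eqref{W1} with the second.

\begin{proof}[Proof of Theorem 1]
Suppose there is no such $r$. Then there are $\varepsilon_\nu\downarrow0$ and $V^\nu\to W$ such that no $f(\varepsilon_\nu,V^\nu)$ is rigid. Apply Lemma 1. The limit prior $g$ is proportional to $p_iq_j(1+\theta E_{ij})$ and has full support. Write $(x^*,y^*)=(x_{mn},y_{mn})$ and $\bar x_i=\sum_jq_jx_{ij}$.

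\medskip\noindent\emph{Step 1: the limiting incentive constraints.} For $i<m$, (L2) gives
\[
\bar x_i\le\bar x_k\ \text{ for all } k,\qquad
\bar x_m+\theta q_nx^*\le\bar x_i+\theta q_nx_{in}.
\]
Combining these inequalities, and arguing in the same way for player 2, we get
\begin{equation}\label{corner}
x_{in}\ge x^*\ \text{ for all } i,\qquad y_{mj}\ge y^*\ \text{ for all } j.
\end{equation}
Since $q_nx_{1n}\le\bar x_1$, they also imply $\bar x_k\le(1+\theta)\bar x_1$ for all $k$. By (L1), some row has $\bar x_k\ge\gamma$. Hence
\begin{equation}\label{mass}
\bar x_m\ge\bar x_1\ge\gamma/(1+\theta)>1/C .
\end{equation}
The same bounds hold for the $p$-averages of the last and first columns of $y$.

\medskip\noindent\emph{Step 2: two cases.} We claim that $x^*>0$ implies $y_{in}\le y^*$ for all $i$. Suppose $y_{in}>y^*$, and apply (L3) with $e=(i,n)$ and $c=(m,n)$. By \eqref{corner}, the weights at $e$ must have $\lambda_2=0$. But then $x_{in}=\min x=0$, contradicting $x_{in}\ge x^*>0$. Similarly, $y^*>0$ implies $x_{mj}\le x^*$ for all $j$.

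If $x^*>0=y^*$, the claim shows that column $n$ of $y$ is zero. By (L2) and full support, $y$ is then zero everywhere, contradicting (L1). The case $y^*>0=x^*$ is symmetric. So either $x^*=y^*=0$, or both are positive.

\medskip\noindent\emph{Step 3: the case $x^*=y^*=0$.} Applying (L3) with $c=(m,n)$ shows that
\begin{equation}\label{disjoint}
x_{ij}\,y_{ij}=0\quad\text{in every cell.}
\end{equation}
We will find a cell in which this fails. Pass to a subsequence along which the sets
\[
I=\{i<m:\ x^\nu_{in}\le x^\nu_{mn}\},\qquad J=\{j<n:\ y^\nu_{mj}\le y^\nu_{mn}\}
\]
do not depend on $\nu$. Property \eqref{opp}, applied for large $\nu$, gives
\begin{equation}\label{IJ}
x_{mj}>0\ \Rightarrow\ j\in J,\qquad y_{in}>0\ \Rightarrow\ i\in I .
\end{equation}
By \eqref{mass} and its counterpart for $y$, both sets are non-empty. Let $i^*=\max I$ and $j^*=\max J$.

For $i<k$, add the constraints that types $i$ and $k$ of player 1 do not imitate each other. This yields
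\[
\varepsilon_\nu\sum_jq_j(V^\nu_{kj}-V^\nu_{ij})(x^\nu_{kj}-x^\nu_{ij})\ \ge\ \theta q_nE_{kn}\,(x^\nu_{kn}-x^\nu_{in}).
\]
The right-hand side is zero if $k<m$, and it is non-negative if $k=m$ and $i\in I$. For all these pairs $(i,k)$, dividing by $\varepsilon_\nu$ and taking limits gives
\begin{equation}\label{mon}
\sum_jq_j(W_{kj}-W_{ij})x_{kj}\ \ge\ \sum_jq_j(W_{kj}-W_{ij})x_{ij}.
\end{equation}

Call a cell \emph{$x$-heavy} if $W_{ij}x_{ij}\ge1$, and define \emph{$y$-heavy} likewise. We claim:
\begin{quote}
$(*)$ If $i<k$, \eqref{mon} holds and $(i,h)$ is $x$-heavy, then $(k,l)$ is $x$-heavy for some $l\ge h$.
\end{quote}
Suppose not. Then $W_{kj}x_{kj}<1\le W_{k,h-1}$ for $j\ge h$, while $W_{kj}x_{kj}\le W_{k,h-1}$ for $j<h$. So the left-hand side of \eqref{mon} is at most $W_{k,h-1}$. On the right-hand side all terms are non-negative. By \eqref{W1} and $W_{ih}\le W_{k-1,h}$, the term $j=h$ alone is at least
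\[
\gamma\Bigl(\frac{W_{kh}}{W_{ih}}-1\Bigr)\ge\gamma\,(C\,W_{k,h-1}-1)\ge\gamma(C-1)W_{k,h-1}=(1+\theta)W_{k,h-1}.
\]
This contradiction proves $(*)$.

By \eqref{mass} and $W_{1j}>C$, the first row contains an $x$-heavy cell. Applying $(*)$ to consecutive rows, we obtain a non-decreasing map $\sigma:\{1,\dots,m-1\}\to\{1,\dots,n\}$ such that each $(i,\sigma(i))$ is $x$-heavy. Applying $(*)$ to the pair $(i^*,m)$, we obtain $l\ge\sigma(i^*)$ with $x_{ml}>0$. By \eqref{IJ}, $l\in J$, and so $\sigma(i^*)\le j^*$.

Condition \eqref{W1} treats rows and columns alike. Hence there also is a non-decreasing map $\tau:\{1,\dots,n-1\}\to\{1,\dots,m\}$ such that each $(\tau(j),j)$ is $y$-heavy and $\tau(j^*)\le i^*$. Thus $\tau\circ\sigma$ is a non-decreasing map of $\{1,\dots,i^*\}$ into itself, and it has a fixed point $i$ (the simplest case of \citealp{TA55}). The cell $(i,\sigma(i))$ is both $x$-heavy and $y$-heavy, contradicting \eqref{disjoint}.

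\medskip\noindent\emph{Step 4: the case $x^*,y^*>0$.} By (L1), the weights in (L3) at $(m,n)$ are both positive. By Step 2, Lemma 2 applies to this cell. Put $z_{ij}=x_{ij}-x^*$. The lemma gives $y_{ij}-y^*=-(\lambda_1/\lambda_2)z_{ij}$ and, for all $i$ and $j$,
\begin{equation}\label{z}
z_{mj}=z_{in}=0,\qquad\sum_lq_lz_{il}=0,\qquad\sum_kp_kz_{kj}=0 .
\end{equation}
In the Appendix we show that the terms of order $\varepsilon_\nu$ in the incentive constraints, together with \eqref{W2}, then force $z=0$. This contradicts (L1).
\end{proof}

The priors just constructed are special, but rigidity also occurs in a standard model of correlation, truth-or-noise \citep{LS94}. Let $n\le m$, and let $p$ and $q$ be distributions with full support on $T_1$ and $T_2$. Player 2's type is drawn from $q$. With probability $\theta$, player 1 receives the same label, and otherwise her type is drawn independently from $p$. Since labels are arbitrary, high disagreement payoffs can be matched with low ones, so the model allows for arbitrarily strong negative correlation.

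\begin{tm}
For every $\theta\in(0,1)$, the prior $f_{ij}=q_j\bigl[(1-\theta)p_i+\theta\,\mathbf 1\{i=j\}\bigr]$ is rigid.
\end{tm}

\begin{proof}[Proof of Theorem 2]
Take an efficient mechanism. Write $R_k=\sum_jq_ja_{kj}$ and $D=\sum_jq_ja_{jj}$. For $i\le n$, let $c_i=\theta q_i/((1-\theta)p_i)>0$. The constraints of player 1 say that each type $i>n$ maximizes $R$, and that
\begin{equation}\label{tn1}
R_i-R_k\ge c_i(a_{ki}-a_{ii})\quad\text{for } i\le n,\ k\le m .
\end{equation}
Adding the constraints that types $i$ and $j$ of player 2 do not imitate each other gives
\begin{equation}\label{tn2}
b_{ii}+b_{jj}\ge b_{ij}+b_{ji}\quad\text{for } i,j\le n .
\end{equation}

Let $i$ minimize $R$. We can take $i\le n$, since otherwise $R$ is constant. For $j\le n$, \eqref{tn1} gives $a_{ji}\le a_{ii}$, hence $b_{ji}\ge b_{ii}$. By \eqref{tn2}, $b_{ij}\le b_{jj}$, hence $a_{ij}\ge a_{jj}$. Therefore $\min R\ge D$.

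If $k$ maximizes $R$, then \eqref{tn1} gives $a_{kj}\le a_{jj}$ for all $j$, so that $\max R\le D$. Thus every $k$ is a maximizer with $R_k=D$, which implies $a_{kj}=a_{jj}$ for all $k$ and $j$. Payoffs then depend only on the report of player 2, and his incentive constraints make them constant.
\end{proof}

\noindent\textbf{Remark 1: Ordinal opposition.} The proof of Theorem 2 does not use concavity. It needs only that the players rank the possible outcomes of the mechanism in opposite orders.

\section{Rare types}

We now let the number of types vary. Suppose first that $T_1$ and $T_2$ are countably infinite. With the distance $\sum_{i,j}|f_{ij}-f'_{ij}|$, the priors form a complete metric space. A set of priors is \emph{residual} (Baire-generic) if it contains a countable intersection of open dense sets. Consider the following conditions.

\medskip
\noindent(A) For every $\varepsilon>0$ there is a cell $(s,t)$ with $f_{st}>(1-\varepsilon)\max\{f_1(s),f_2(t)\}$.

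\smallskip
\noindent(B) For every $\varepsilon>0$ and $j\in T_2$ there is an $s\in T_1$ with $f_{sj}>(1-\varepsilon)f_1(s)$.
\medskip

Condition (A) says that some pairs of types are nearly sure of each other. Neither condition requires the types involved to be at all likely.

\begin{tm}
Let $T_1$ and $T_2$ be countably infinite.

(1) If $f$ has full support and satisfies (A), then, for every frontier, every efficient mechanism is type-independent.

(2) If $f$ also satisfies (B), it is rigid.

(3) The set of rigid priors is residual.
\end{tm}

\begin{proof}[Proof of Theorem 3]
(1) Take an efficient mechanism, and cells $(s_\nu,t_\nu)$ as in (A) with $\varepsilon_\nu\downarrow0$. We may assume that the utilities in these cells converge to a point $(a^*,b^*)$ of the frontier. Since utilities lie in $[0,1]$, the constraints of type $s_\nu$ give
\[
a_{it_\nu}\le a_{s_\nu t_\nu}+\frac{\varepsilon_\nu}{1-\varepsilon_\nu}\quad\text{for all } i .
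\]
As $\varphi$ is continuous and decreasing, $\liminf_\nu\inf_ib_{it_\nu}\ge b^*$. Any type of player 2 can report $t_\nu$, so $U_2(j)\ge b^*$ for all $j$. In the same way, $U_1(i)\ge a^*$ for all $i$. By Jensen's inequality,
\[
b^*\le\mathbb E\,U_2\le\varphi(\mathbb E\,U_1)\le\varphi(a^*)=b^* .
\]
Hence $\mathbb E\,U_1=a^*$ and $\mathbb E\,U_2=b^*$. Since every type has positive probability, $U_1\equiv a^*$ and $U_2\equiv b^*$.

(2) For all $s$, $k$ and $j$, incentive compatibility gives $a^*=U_1(s)\ge a_{kj}f_{sj}/f_1(s)$. By (B), $a_{kj}\le a^*$ in every cell. As the expectation of $a$ is $a^*$, equality holds in every cell.

(3) Fix $\varepsilon$. The priors for which a cell as in (A) exists form an open set. This set is dense: given $f$ and $\delta\in(0,1)$, there are $s$ and $t$ with $f_1(s),f_2(t)<\varepsilon\delta$, and the prior $(1-\delta)f+\delta\mathbf 1_{(s,t)}$ belongs to it. For fixed $\varepsilon$ and $j$, the same reasoning applies to (B). Each set $\{f:f_{ij}>0\}$ is open and dense as well. Intersect all these sets, with $\varepsilon=\frac12,\frac13,\dots$, and apply (2).
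\end{proof}

With finitely many types and full support, no type is completely sure of the opponent, so the argument above gives only an approximate conclusion. The next result shows that the exact conclusion can still be obtained. The \emph{slope ratio} of a piece-wise linear frontier is the slope of its steepest segment divided by the slope of its flattest segment.

\begin{tm}
Let $F$ be an $m\times n$ prior with full support and rank $\min(m,n)$, and let $\delta\in(0,1)$ and $K\ge1$. Add a type $s$ for player 1 and a type $t$ for player 2, and put $g=(1-\delta)F+\delta\mathbf 1_{(s,t)}$. There is a neighborhood of $g$ such that, for every full-support prior in it and every piece-wise linear frontier with slope ratio at most $K$, every efficient mechanism is constant.
\end{tm}

The proof is in the Appendix. Priors with full support and full rank are dense, and $\delta$ is arbitrary. Hence, for a given piece-wise linear frontier, every finite prior is arbitrarily close to an open set of priors, with one more type per player, under which efficiency forces constant payoffs.

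\section{The limits of the impossibility}

In this Section, we show that Theorem 3(3) has no finite counterpart. A matrix is \emph{strictly totally positive of order 3} (STP$_3$) if all its minors of orders $1$, $2$ and $3$ are positive.

\begin{tm}
(1) Let $m,n\ge3$. For every frontier that is piece-wise linear but not linear, there is a non-empty open set of priors that admit an efficient, type-dependent mechanism.

(2) Let $f$ be a finite prior with full support and no vanishing $2\times2$ minor. Suppose that, for some ordering of the types, it has a $4\times4$ submatrix that is STP$_3$. Then, for any disagreement payoffs in $(0,1)$ and all sufficiently small $\eta>0$, the problem with agreements $(1,0)$, $(1-\eta,1-\eta)$ and $(0,1)$ has an efficient, individually rational and type-dependent mechanism in which truthtelling is a strict equilibrium.

(3) There is a constant $\beta<1$ such that, for all $m$ and $n$, the rigid priors lie in a subset of the simplex of relative volume at most $\beta^{\lfloor m/4\rfloor\lfloor n/4\rfloor}$.
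\end{tm}

\begin{proof}[Proof of Theorem 5]
Part (1) is proved in the Appendix, by adapting the three-type example of \citet{DL24} and making its incentives strict.

(2) Let the submatrix consist of the first four rows and columns. We construct non-negative penalty matrices $X$ and $Y$ that have disjoint supports and under which each type strictly minimizes her expected penalty by reporting truthfully.

We first claim that, for each $j\in\{2,3\}$ and $k\le4$, there are $\alpha,\alpha'>0$ with
\begin{equation}\label{spread}
\alpha f_{i,j-1}+\alpha'f_{i,j+1}\ge f_{ij}\ \text{ for all } i\le4,\quad\text{with equality exactly when } i=k .
\end{equation}
Put $\xi_i=f_{i,j+1}/f_{i,j-1}$ and $\zeta_i=f_{ij}/f_{i,j-1}$. The minors of order 2 show that $\xi_i$ and $\zeta_i$ are strictly increasing in $i$ and that $\zeta_i/\xi_i$ is strictly decreasing. The minors of order 3 show that the four points $(\xi_i,\zeta_i)$ are in strictly concave position. So the line through point $k$ and an adjacent point has positive intercept and slope, and it lies strictly above the other two points. Rotate it slightly about point $k$, so that it lies strictly above the adjacent point as well. Its intercept $\alpha$ and slope $\alpha'$ satisfy \eqref{spread}.

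Write $X_k$ for row $k$ of $X$ and $f_{i\cdot}$ for row $i$ of $f$. For $k=1,3$, use \eqref{spread} with $j=2$ and set $X_k=(\alpha,0,1+\alpha',0,0,\dots,0)$. For $k=2,4$, use $j=3$ and set $X_k=(0,1+\alpha,0,\alpha',0,\dots,0)$. For $i,k\le4$, we then have $f_{i\cdot}\cdot X_k\ge f_{i2}+f_{i3}$, with equality exactly when $i=k$. So each of these four types strictly prefers her own row.

Add the remaining types one at a time. For a new type $i$, let $X_k$ be an existing row that minimizes her expected penalty. This row has two positive entries. Since no $2\times2$ minor vanishes, there is a vector $w$, supported on the same two columns, with $f_{i\cdot}\cdot w<0<f_{k\cdot}\cdot w$. Set $X_i=X_k+\delta w$ with $\delta>0$ small. Then $X_i$ is non-negative with the same support as $X_k$, and every type treated so far strictly prefers her own row. If, at the end, all types have the same expected penalty, multiply $X_1$ by a number slightly above $1$.

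Construct the columns of $Y$ in the same way, but let columns 1 and 3 be supported on rows $\{2,4\}$, and columns 2 and 4 on rows $\{1,3\}$. Now $X$ vanishes outside the first four columns and $Y$ vanishes outside the first four rows. In the common block, $X$ uses the cells with $i+j$ even and $Y$ those with $i+j$ odd. So the supports are disjoint.

Scale down $X$ and $Y$ so that all $1-X_{ij}$ and $1-Y_{ij}$ exceed every disagreement payoff. In cell $(i,j)$, select $(0,1)$ with probability $X_{ij}$, $(1,0)$ with probability $Y_{ij}$, and the compromise otherwise. For $\eta<\frac12$ this lottery is efficient, because at most one of the two probabilities is positive. As $\eta\downarrow0$, the utilities tend to $(1-X_{ij},1-Y_{ij})$. The strict inequalities that express incentive compatibility, individual rationality and type-dependence hold in the limit, and hence for small $\eta$.

(3) A uniformly distributed prior is obtained by normalizing $mn$ independent standard exponential variables. Almost surely, no $2\times2$ minor vanishes. There are $\lfloor m/4\rfloor\lfloor n/4\rfloor$ disjoint $4\times4$ blocks, and the events that they are STP$_3$ are independent. Each has the same probability $1-\beta$, which is positive because STP$_3$ matrices form a non-empty open set. By (2), almost no rigid prior has such a block.
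\end{proof}

\noindent\textbf{Remark 2: Normal priors.} The kernel $e^{uv}$ is strictly totally positive of every order \citep{KA68}. Hence part (2) applies to any prior proportional to a bivariate normal density with non-zero correlation, restricted to a finite product grid with at least four types per player. (If the correlation is negative, reverse the order of one player's types.) Together with Theorem 2, this shows that rigidity is not determined by the sign or the strength of the correlation. Arbitrarily weak normal correlation can be exploited for some frontier, while arbitrarily strong truth-or-noise correlation cannot be exploited for any.

\medskip
\noindent\textbf{Remark 3: The assumptions of Theorem 4.} The bound $K$ cannot be dropped. If $F$ is a normal prior as in Remark 2, then every neighborhood of $g$ contains priors to which Theorem 5(2) applies. Nor is it enough to add rare types for player 1 only. Starting from a mechanism with strict incentives, give each new type her favorite existing row. If the new types are sufficiently rare, the constraints of player 2 continue to hold.

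\section{Applications to bargaining theory}

Van Damme and Lang derive several consequences of type-independence, assuming either a linear frontier or a sufficiently large budget. Under a rigid prior, these assumptions are not needed.

A mechanism is \emph{proportional} if there are $w_1,w_2>0$ such that $w_1(U_1(i)-d_1(i))=w_2(U_2(j)-d_2(j))$ for all $i$ and $j$. It gives player 1 \emph{all the surplus} if it is efficient and $U_2(j)=d_2(j)$ for all $j$.

\begin{cor}
Let the prior be rigid and let each player have at least two types. For every frontier, no efficient mechanism is proportional and no mechanism gives player 1 all the surplus.
\end{cor}

Indeed, both properties require $U_2$ to vary with $j$.

Next, suppose that there are finitely many agreements, that utility is quasi-linear in money, and that each player has a finite budget from which she can pay the other.

\begin{cor}
Let the prior be rigid. Suppose that, at each type profile, some lottery over agreements Pareto dominates disagreement without the use of transfers. Then, whatever the budgets, every efficient mechanism with transfers gives constant utilities.
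\end{cor}

Under this assumption, disagreement is inefficient whatever transfer accompanies it. The agreements and the feasible transfers generate a piece-wise linear frontier that does not depend on the types, and Definition 1 applies. In particular, it does not matter whether either player's favorite agreement maximizes total surplus.

\section{Conclusion}

The conflict between efficiency and responsiveness to private outside options is not confined to linear frontiers, independent types, or players with two types. For every frontier at once, it occurs on an open set of priors for all larger finite type sets, in the truth-or-noise model, and for Baire-generic priors on countably infinite type sets. A bargaining solution that is required to be efficient must ignore the realized disagreement payoffs in all these problems.

These results do not say that a typical finite prior is rigid. By Theorem 5(3), most large finite priors are not, and the genericity in Theorem 3 is topological and driven by rare types. We also have not characterized the rigid priors. A characterization remains open even when each player has three types.

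\newpage
\begin{center}{\large\textbf{Appendix: Remaining proofs}}\end{center}

\begin{proof}[Proof of Theorem 1, end of Step 4]
We show that $z=0$. For $k<m$, put
\[
\rho^\nu_k=\frac1{\varepsilon_\nu}\sum_jq_j(x^\nu_{kj}-x^\nu_{1j}).
\]
For $i,k<m$, the constraint that type $i$ does not report $k$ reads
\[
\rho^\nu_k-\rho^\nu_i\ \ge\ \sum_jq_jV^\nu_{ij}(x^\nu_{kj}-x^\nu_{ij}).
\]
Since $\rho^\nu_1=0$, the constraints for $(1,k)$ and $(k,1)$ show that $\rho^\nu_k$ is bounded. Along a subsequence, $\rho^\nu_k\to\rho_k$, and
\[
S_{ik}:=\rho_k-\rho_i-\sum_jq_jW_{ij}(z_{kj}-z_{ij})\ \ge\ 0\qquad(i,k<m).
\]
Let $Q=\sum_{i,j}p_iq_jW_{ij}z_{ij}$. When we sum with weights $p_ip_k$, the terms in $\rho$ cancel and, by \eqref{z}, the terms in $z_{kj}$ vanish. Thus
\[
\sum_{i,k<m}p_ip_kS_{ik}=(1-p_m)Q ,
\]
so that $Q\ge0$. The same computation for player 2, with $y-y^*=-(\lambda_1/\lambda_2)z$ in place of $z$, gives $Q\le0$. Hence all $S_{ik}=0$.

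Let $\bar\rho=\sum_{h<m}p_h\rho_h/(1-p_m)$. Using \eqref{z} once more,
\[
0=S_{ik}-\frac1{1-p_m}\sum_{h<m}p_hS_{ih}=\rho_k-\bar\rho-\sum_{j<n}q_jW_{ij}z_{kj}.
\]
Fix $k<m$ and put $v_j=q_jz_{kj}$ for $j<n$. Then $\sum_{j<n}W_{ij}v_j$ is the same for all $i<m$, and $\sum_{j<n}v_j=0$ by \eqref{z}. As $n\le m$, the vector $v$ solves \eqref{W2}, so $v=0$. The last row and column of $z$ vanish by \eqref{z}. Hence $z=0$.
\end{proof}

\begin{proof}[Proof of Theorem 4]
Suppose not. Then Lemma 1 applies to a sequence $f^\nu\to g$ in which all frontiers have slope ratio at most $K$. In the coordinates of the losses, each of these frontiers passes through $(0,1)$ and $(1,0)$. Rescaling does not change the slope ratio, so all its slopes lie in $[-K,-1/K]$. Hence the ratio of the weights in (L3) can be taken in $[1/K,K]$. Moreover, the limit satisfies
\[
K^{-1}(x_c-x_e)\le y_e-y_c\le K(x_c-x_e)\quad\text{whenever } x_c\ge x_e ,
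\]
so that \eqref{opp} holds in the limit as well.

Let $(x^*,y^*)$ be the losses at $(s,t)$. Under $g$, types $s$ and $t$ are sure of each other, so (L2) gives $x_{it}\ge x^*$ for all $i$ and $y_{sj}\ge y^*$ for all $j$. By \eqref{opp}, $y_{it}\le y^*$ and $x_{sj}\le x^*$. Thus Lemma 2 applies. By its part (2) and \eqref{opp}, $x$ equals $x^*$ throughout row $s$ and column $t$.

Let $z$ be the $m\times n$ matrix $(x_{ij}-x^*)$ on the original cells. By parts (1) and (3) of Lemma 2, the constraints (L2) for the original types become
\[
\sum_jF_{ij}z_{kj}\ge0\ \text{ for all } i,k,\qquad\sum_kF_{kl}z_{kj}\le0\ \text{ for all } l,j .
\]
What remains is the full rank argument for constant-sum games (compare \citealp{KNPW26}, Proposition 1). Summing the second family over $l$ gives $\sum_kF_1(k)z_{kj}\le0$ for all $j$. Therefore $\sum_kF_1(k)\sum_jF_{ij}z_{kj}\le0$ for all $i$, and all inequalities of the first family are equalities. That is, $Fz^{\top}=0$. By symmetry, $F^{\top}z=0$. Since $F$ has rank $\min(m,n)$, one of these equations implies $z=0$. So $x$ is constant, contradicting (L1).
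\end{proof}

\begin{proof}[Proof of Theorem 5(1)]
Take a kink of the frontier as the origin. After a positive rescaling of each utility, the two adjacent segments contain the points $(\psi(z),\psi(-z))$ for $|z|\le1$, where $\psi(z)=\min(z,\kappa z)$ and $\kappa>1$. Choose $c$ with
\begin{equation}\label{c}
\frac{\kappa-1}{2\kappa+1}<c<\frac{\kappa-1}{2\kappa+\frac12}.
\end{equation}
First let $m=n=3$. For small $\eta,\xi>0$, put $\delta=2\eta/(1+\kappa)$. Let the mechanism select the point with parameter $Z_{ij}$ in cell $(i,j)$, where
\[
Z=\begin{pmatrix}-1&1&c+\eta\\ 1&-1&c-\eta\\ -c-\eta&-c+\eta&0\end{pmatrix},
\qquad
f\propto\begin{pmatrix}1&1-\delta&1+\xi\\ 1+\delta&1&1-\xi\\ 1+\xi&1-\xi&\frac12\end{pmatrix}.
\]
We evaluate \eqref{IC} with these unnormalized weights. For player 1, the utilities of reports 1 and 2 differ by $(-1-\kappa,\,1+\kappa,\,2\eta)$. For player 2 they differ by $(1+\kappa,\,-1-\kappa,\,2\eta)$. It follows that each of the four constraints between types 1 and 2 has slack $2\eta\xi>0$.

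For the other constraints, first set $\eta=\xi=0$. Types 1 and 2 of either player obtain the weighted sum $1-\kappa+c$ from the truth and $-2\kappa c$ from report 3. Type 3 obtains $-2\kappa c$ from the truth and $1-\kappa+c/2$ from either lie. By \eqref{c}, the truth is strictly better in all these comparisons. Moreover,
\[
U_1(1)=\frac{1-\kappa+c}{3}>\frac{-2\kappa c}{3}>\frac{-2\kappa c}{5/2}=U_1(3).
\]
These strict inequalities persist for small $\eta,\xi>0$. So the mechanism is efficient and type-dependent, and all its incentives are strict.

For larger $m$ or $n$, split type 3 into equally likely copies, which the mechanism treats identically. Constraints between copies hold with equality under every prior. All other constraints, and the inequality $U_1(1)>U_1(3)$, are strict, so they hold on a neighborhood of the prior.
\end{proof}

\end{document}
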